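\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\Fc}{F_{\mathrm{cond}}}
\newcommand{\Fm}{F_{\mathrm{MT}}}
\newcommand{\Fs}{\tilde F_{\mathrm{Shearer}}}

\begin{document}

\title{The exact range of the Local Lemma's conditional probability bound for $k$-SAT with bounded literal occurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lopsided Lov\'asz Local Lemma (LLLL) is proved by showing that a bad event remains unlikely after we condition on avoiding other bad events. For uniformly random assignments to $k$-SAT formulas in which each literal occurs at most $L$ times, Harris (2016) showed that Shearer's criterion, the strongest form of the LLLL, fails at $L=\frac{2^k}{ek}(1+O(k^{-2}))$. His own criterion for the Moser--Tardos algorithm reaches $\frac{2^k}{ek}(1+\frac1{2k}+O(k^{-2}))$, but it does not bound conditional probabilities.

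In this note, we find the worst-case conditional probability of a partial assignment in this setting exactly, for every $k\ge3$ and every $L$. Tree formulas are extremal. Up to an explicit threshold $L=\frac{2^k}{ek}(1+\frac3{2k}+O(k^{-2}))$, every clause is violated with conditional probability $O(2^{-k})$. With one more occurrence per literal, this probability can be arbitrarily close to $1$. The proof uses a new local lemma for boolean variables.

We also show that, for large $k$, the Moser--Tardos algorithm remains efficient up to a factor $1-O(k^{-2})$ of this threshold. This goes beyond the bound of Harris by $\Theta(2^k/k^2)$ occurrences.
\end{abstract}

\section{Introduction}

Let $\cB$ be a finite set of bad-events in a probability space $\Omega$. For $S\subseteq\cB$, write $\overline S$ for the event that no member of $S$ occurs. The Lov\'asz Local Lemma \cite{el} and its lopsided extension, the LLLL \cite{es}, give local conditions under which $\Pr(\overline\cB)>0$. These conditions involve only the probabilities of the bad-events and a \emph{lopsidependency graph} on them. Shearer \cite{shearer} found the best possible condition of this kind.

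The usual proof of the LLLL gives more than positivity. It bounds the conditional probabilities
\begin{equation}\label{cond}
\Pr(B\mid\overline S)\qquad\text{for all $B\in\cB$ and $S\subseteq\cB$},
\end{equation}
and it does the same for other events with few dependencies. Such bounds have many uses of their own. For example, they are the starting point of the work of Haeupler, Saha \& Srinivasan \cite{hss}, and they are a basic tool in Moitra's algorithm for counting satisfying assignments \cite{moitra}.

\subsection{The variable-assignment LLLL}

Throughout, $\Omega$ consists of finitely many independent variables $X_i\in\{T,F\}$. A \emph{demand} $a$ is an event of the form $X_i=T$ or $X_i=F$. We denote its complement by $\bar a$ and its probability by $p_a$, and we assume $0<p_a<1$. A \emph{monomial event} is a conjunction of demands on distinct variables, and we identify it with its set of demands. Every bad-event is a monomial event with at least one demand.

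Two monomial events \emph{disagree} on a variable if they make opposite demands on it. The \emph{canonical lopsidependency graph} joins two bad-events if they disagree on some variable.

\subsection{The Moser--Tardos algorithm}

The algorithm of Moser \& Tardos \cite{mt} starts from a random assignment. As long as some bad-event is true, it selects one and redraws its variables. Kolipaka \& Szegedy \cite{ks} showed that it terminates under Shearer's criterion.

Harris \cite{harris1} found a different criterion, which uses the variables themselves. Call $Y\subseteq\cB$ \emph{orderable} to $B$ if it can be listed so that each member disagrees with $B$ on some variable where no earlier member disagrees with $B$.

\begin{theorem}[\cite{harris1}]\label{ord-thm}
The Moser--Tardos algorithm terminates with probability $1$ if some $\mu:\cB\to[0,\infty)$ satisfies
$$
\forall B\in\cB\qquad \mu(B)\ge\Pr(B)\Bigl(\mu(B)+\sum_{Y\text{ orderable to }B}\ \prod_{A\in Y}\mu(A)\Bigr).
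$$
\end{theorem}

In \cite{harris2}, Harris compared the two criteria on $k$-SAT formulas with at most $L$ occurrences of each literal, and showed that Theorem~\ref{ord-thm} allows larger values of $L$.

\subsection{Conditional probabilities beyond Shearer's criterion}

That comparison does not tell us what happens to the probabilities (\ref{cond}) once Shearer's criterion fails. In general, Theorem~\ref{ord-thm} has no control over them. For example, let $r\ge3$, let $\Pr(X_0=T)=r^{-2}$, and let $X_1,\dots,X_r$ be unbiased. Take the bad-events
$$
B\equiv(X_0=T),\qquad A_i\equiv(X_0=F)\wedge(X_i=T)\quad(i=1,\dots,r).
$$
Theorem~\ref{ord-thm} applies with $\mu(A_i)=2$ and $\mu(B)=3/r$. However, conditional on avoiding all the $A_i$, the probability of $B$ is $1/(1+(r^2-1)2^{-r})$, which tends to $1$.

In this paper, we ask for which $L$ the probabilities (\ref{cond}) stay small for $k$-SAT with unbiased variables. The answer comes from the following criterion. Given a number $q_a$ for each demand $a$, define
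$$
q(E)=\prod_{a\in E}q_a,\qquad\qquad w_a=\prod_{B\in\cB:\ a\in B}\bigl(1-q(B-a)\bigr),
$$
where $E$ is any monomial event and $B-a$ denotes $B$ with the demand $a$ removed.

\begin{theorem}\label{crit-thm}
In the boolean setting above, suppose there are numbers $q_a\in(0,1)$ such that
\begin{equation}\label{crit}
\frac{1-q_a}{q_a}\le\min\Bigl\{w_a,\ \frac{p_{\bar a}}{p_a}\,w_{\bar a}\Bigr\}\qquad\text{for every demand $a$.}
\end{equation}
Then, for every $S\subseteq\cB$ and every monomial event $E$,
$$
\Pr(\overline S)\ge\prod_{B\in S}(1-q(B))>0\qquad\text{and}\qquad\Pr(E\mid\overline S)\le q(E).
$$
\end{theorem}

We will show that, for unbiased variables, this gives the exact worst case over $k$-SAT formulas with at most $L$ occurrences of each literal (Theorem~\ref{main-thm}). The resulting threshold for $L$ lies beyond both bounds in \cite{harris2}. Its distance from the bound given there by Theorem~\ref{ord-thm} is asymptotically twice the distance between those two bounds. In Section~\ref{mt-sec}, a separate argument shows that the Moser--Tardos algorithm is efficient almost up to the same threshold.

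We emphasize that (\ref{crit}) forces $q_a\ge1/2$. Thus Theorem~\ref{crit-thm} is suited to nearly unbiased boolean variables, and we do not claim that it subsumes either of the earlier criteria.

We also mention some related work. Orderable sets are used in \cite{harris3} to bound the output distribution of the Moser--Tardos algorithm, which in general differs from the conditional distribution. He, Li \& Sun \cite{hls} give another convergence criterion beyond Shearer's. Gao, He \& Jiang \cite{ghj} find the variable-occurrence threshold for polynomial-time convergence on $3$-SAT. The counting argument of Wanless \& Wood \cite{ww} is non-algorithmic, like Theorem~\ref{crit-thm}, but it ignores the signs of literals and so loses a factor of about $2$ in our problem.

\section{Satisfiability with bounded literal occurrence}

Fix integers $k\ge3$ and $L\ge1$. A \emph{$(k,L)$-formula} is a CNF formula in which each clause has $k$ distinct variables and each literal occurs in at most $L$ clauses. Each clause gives the bad-event that it is violated. Unless we say otherwise, all variables are unbiased.

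Following \cite{harris2}, let $f'(k)$ be the largest $L$ for which all $(k,L)$-formulas are satisfiable. The work of Gebauer, Szab\'o \& Tardos \cite{gst} gives $f'(k)\sim\frac{2^k}{ek}$. It is shown in \cite{harris2} that Shearer's criterion fails on the canonical lopsidependency graph of some $(k,L)$-formula once $L$ exceeds a certain quantity
$$
\Fs(k)=\frac{2^k}{ek}\bigl(1+O(k^{-2})\bigr),
$$
and that Theorem~\ref{ord-thm} applies whenever $L$ is at most
$$
\Fm(k)=\Bigl\lfloor\frac{(2^k-1)(1-1/k)^{k-1}}{k}\Bigr\rfloor=\frac{2^k}{ek}\Bigl(1+\frac1{2k}+O(k^{-2})\Bigr).
$$

To state our result, define
$$
g(q)=\frac1{1+(1-q^{k-1})^L},\qquad
\lambda(q)=\frac{\ln\bigl(q/(1-q)\bigr)}{-\ln(1-q^{k-1})},\qquad
\Fc(k)=\Bigl\lfloor\max_{1/2<q<1}\lambda(q)\Bigr\rfloor.
$$
The maximum exists, since $\lambda$ tends to $0$ and $1$ at the two endpoints and $\lambda(2/3)>1$.

Let $q_*$ be the least fixed point of $g$ in $[1/2,1]$. We have $g(1/2)>1/2$ and $g(1)=1$. For $q\in(1/2,1)$, the inequality $g(q)\le q$ is equivalent to $L\le\lambda(q)$. Hence
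\begin{equation}\label{dich}
q_*<1\quad\text{if and only if}\quad L\le\Fc(k).
\end{equation}

\begin{theorem}\label{main-thm}
Let $k\ge3$ and $L\ge1$, and let all variables be unbiased.
\begin{enumerate}
\item If $L\le\Fc(k)$, then every $(k,L)$-formula is satisfiable, and
$$
\Pr(E\mid\overline S)\le q_*^{\,t}
$$
for every $S\subseteq\cB$ and every monomial event $E$ on $t$ variables.
\item For every $L$ and $t$, there are satisfiable $(k,L)$-formulas in which $\Pr(E\mid\overline S)$ is arbitrarily close to $q_*^{\,t}$ for some such $S$ and $E$. When $t=k$, we may take $E$ to be a bad-event. In particular, if $L>\Fc(k)$, then the probabilities (\ref{cond}) can be arbitrarily close to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1, assuming Theorem~\ref{crit-thm}]
Set $q_a=q_*$ for all $a$. By (\ref{dich}) this is less than $1$. Every demand lies in at most $L$ bad-events, so
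$$
w_a\ge(1-q_*^{k-1})^L=\frac{1-q_*}{q_*}.
$$
As $p_a=p_{\bar a}$, condition (\ref{crit}) holds.
\end{proof}

We prove Theorem~\ref{crit-thm} in Section~\ref{proof-sec} and part 2 in Section~\ref{ext-sec}. In Section~\ref{comp-sec} we estimate $\Fc(k)$, and we show that $q_*^k=O(2^{-k})$ throughout the range of part 1.

Part 1 implies $f'(k)\ge\Fc(k)$. The formulas in part 2 are satisfiable, so they give no upper bound on $f'(k)$.

\section{Proving the criterion}\label{proof-sec}

An \emph{instance} consists of variables with their probabilities $p_a$, a set of bad-events, and numbers $q_a\in(0,1)$. Call it \emph{admissible} if it satisfies (\ref{crit}). In an admissible instance we have $0<w_a\le1$, and hence $q_a\ge p_a$. Deleting bad-events cannot decrease any $w_a$, so it preserves admissibility.

We prove the following statement by induction on $n$:
\begin{quote}
$H(n)$: In every admissible instance with at most $n$ bad-events, every monomial event $E$ satisfies $\Pr(E\cap\overline\cB)\le q(E)\Pr(\overline\cB)$.
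\end{quote}
The statement $H(0)$ holds because $q_a\ge p_a$. The induction changes both the variables and their probabilities, so we need this generality even for the application to unbiased variables.

The first step is the main one. It says that fixing a variable costs no more than it would if the shortened events $B-b$ were independent with probabilities $q(B-b)$. We cannot apply $H(n-1)$ to an instance containing these shortened events, since it may be inadmissible. Instead, we split the variable into biased copies in many ways and average.

The splitting resembles the one used by Weitz \cite{weitz}. Each copy is biased toward the value demanded by its bad-events, as in \cite{gst}. The final telescoping is the identity behind the Shapley value \cite{shapley}.

\begin{proposition}\label{fix-prop}
Assume $H(n-1)$, and consider an admissible instance with at most $n$ bad-events. Let $b$ be a demand on a variable $X$, and let $\cB_0$ be the set of bad-events not involving $X$. Then
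$$
\Pr(\overline\cB\mid b)\ge w_b\Pr(\overline{\cB_0}).
$$
\end{proposition}

\begin{proof}
Let $B_1,\dots,B_r$ be the bad-events containing $b$. Put $A_j=B_j-b$ and $c_j=q(A_j)$. Since $w_b>0$, each $c_j$ is less than $1$. For $I\subseteq[r]=\{1,\dots,r\}$, define
$$
w(I)=\prod_{j\in I}(1-c_j),\qquad
h(I)=\frac1{w(I)}\Pr\Bigl(\overline{\cB_0}\cap\bigcap_{j\in I}\overline{A_j}\Bigr).
$$
The claim is that $h([r])\ge h(\emptyset)$. We may assume $r\ge1$.

Fix $i\in[r]$ and a permutation $\pi$ of $[r]-\{i\}$. We build an auxiliary instance as follows. Remove the variable $X$. For each cycle $J$ of $\pi$, introduce a new independent variable, whose two demands $y_J,\bar y_J$ have
$$
\frac{p_{\bar y_J}}{p_{y_J}}=w(J),\qquad q_{y_J}=q_b,\qquad q_{\bar y_J}=\frac12.
$$
The bad-events are those of $\cB_0$, together with $A_j\wedge y_J$ for each cycle $J$ and each $j\in J$. Call this set $\cB'$. It has at most $n-1$ members, because nothing in it corresponds to $B_i$.

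We check that the auxiliary instance is admissible.
\begin{itemize}
\item For a demand $a$ on an old variable, the new value of $w_a$ is a product of some of the old factors, since $q_{y_J}=q_b$. So it has not decreased.
\item For $a=y_J$, both terms of the minimum in (\ref{crit}) equal $w(J)$, and $w(J)\ge w_b\ge(1-q_b)/q_b$.
\item For $a=\bar y_J$, both terms equal $1$, as does the left side.
\end{itemize}

Applying $H(n-1)$ to the monomial event $A_i$ therefore gives
\begin{equation}\label{aux}
\frac{\Pr(\overline{A_i}\cap\overline{\cB'})}{1-c_i}\ge\Pr(\overline{\cB'}).
\end{equation}
Now condition on the new variables, and let $I$ be the union of the cycles $J$ for which $y_J$ holds. Each union of cycles $I$ arises with probability $\kappa/w(I)$, where $\kappa=\prod_Jp_{\bar y_J}$. So the two sides of (\ref{aux}) are $\kappa\sum_Ih(I\cup\{i\})$ and $\kappa\sum_Ih(I)$, and we obtain
$$
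\sum_{I\subseteq[r]-\{i\}:\ \pi(I)=I}\bigl(h(I\cup\{i\})-h(I)\bigr)\ge0.
$$

A given set $I\subseteq[r]-\{i\}$ is preserved by exactly $|I|!\,(r-1-|I|)!$ permutations $\pi$. Summing over $\pi$ and $i$ gives
$$
\sum_{i=1}^r\ \sum_{I\subseteq[r]-\{i\}}|I|!\,(r-1-|I|)!\,\bigl(h(I\cup\{i\})-h(I)\bigr)\ge0.
$$
The same coefficient counts the linear orders of $[r]$ in which the set of elements preceding $i$ is $I$. Along each linear order, the differences telescope to $h([r])-h(\emptyset)$. Thus the left side equals $r!\,(h([r])-h(\emptyset))$, which proves the claim.
\end{proof}

To pass from one variable to several, we use a second operation. To \emph{release} a demand $a$, delete all bad-events containing $\bar a$, and change the probabilities of $a,\bar a$ to $q_a,1-q_a$. The numbers $q$ are not changed.

\begin{proposition}\label{release-prop}
Assume $H(n-1)$, and consider an admissible instance with at most $n$ bad-events. Releasing a demand $a$ gives an admissible instance. If $Z$ and $Z'$ are the probabilities of avoiding all bad-events before and after the release, then $Z\ge(p_a/q_a)Z'$.
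\end{proposition}

\begin{proof}
No value of $w$ decreases, so we need only check the second term of the minimum in (\ref{crit}) for the demands $a$ and $\bar a$. For $a$, this term becomes exactly $(1-q_a)/q_a$, because now $w_{\bar a}=1$. For $\bar a$, it does not decrease, because $q_a\ge p_a$.

Let $\cB_0$ be the set of bad-events not involving the variable of $a$. With all probabilities taken in the original instance, we have
$$
Z'=q_a\Pr(\overline\cB\mid a)+(1-q_a)\Pr(\overline{\cB_0}).
$$
By Proposition~\ref{fix-prop} with $b=\bar a$, and then by (\ref{crit}),
\[
Z\ge p_a\Pr(\overline\cB\mid a)+p_{\bar a}w_{\bar a}\Pr(\overline{\cB_0})
\ge p_a\Pr(\overline\cB\mid a)+p_a\frac{1-q_a}{q_a}\Pr(\overline{\cB_0})
=\frac{p_a}{q_a}Z'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{crit-thm}]
Assume $H(n-1)$. Take an admissible instance with at most $n$ bad-events and a monomial event $E$. Release the demands of $E$ one at a time, and let $Z^*$ be the probability of avoiding all bad-events in the final instance. By Proposition~\ref{release-prop},
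$$
\Pr(\overline\cB)\ge\frac{\Pr(E)}{q(E)}\,Z^*.
$$

Consider an assignment to the variables outside $E$ which, together with $E$, avoids $\cB$. No remaining bad-event disagrees with $E$, so each of them has a demand outside the variables of $E$ which fails under this assignment. The assignment therefore avoids the remaining bad-events whatever values the variables of $E$ take. The distribution of the outside variables has not changed, so $Z^*\ge\Pr(\overline\cB\mid E)$. This proves $H(n)$.

Every subset $S\subseteq\cB$ gives an admissible instance. Taking $E=B$ shows that $\Pr(\overline{S\cup\{B\}})\ge(1-q(B))\Pr(\overline S)$. Adding the bad-events one at a time gives the lower bound on $\Pr(\overline S)$. The conditional bound then follows by dividing by $\Pr(\overline S)$.
\end{proof}

\section{Constructing the extremal formula}\label{ext-sec}

We use a one-sided version of the tree formula of \cite{harris2}. As in \cite{shearer,harris2}, the analysis reduces to iterating a function of one variable.

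Let $\Psi_0$ have a single variable, its \emph{root}, and no clauses. To form $\Psi_{j+1}$, take a new root $X$ and $L(k-1)$ disjoint copies of $\Psi_j$. Divide the roots of these copies into $L$ groups of size $k-1$. For each group $Y_1,\dots,Y_{k-1}$, add the clause
$$
\neg X\vee Y_1\vee\dots\vee Y_{k-1}.
$$
Every variable occurs at most $L$ times negatively and at most once positively, and the root does not occur positively.

\begin{proposition}\label{tree-prop}
Let $u_j$ be the probability that the root of $\Psi_j$ is $F$, conditional on $\Psi_j$ being satisfied. Then $u_j\to q_*$.
\end{proposition}

\begin{proof}
In $\Psi_{j+1}$, first condition on satisfying the copies of $\Psi_j$. Their roots are then independent, and each is $F$ with probability $u_j$. The $L$ new clauses always hold if $X=F$, and they hold with probability $(1-u_j^{k-1})^L$ if $X=T$. So $u_{j+1}=g(u_j)$, with $u_0=1/2$. Since $g$ is continuous and increasing and $g(1/2)>1/2$, the sequence increases to the least fixed point.
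\end{proof}

\begin{proof}[Proof of Theorem~\ref{main-thm}, part 2]
Take $t$ disjoint copies of $\Psi_j$. Let $S$ consist of all their bad-events, and let $E$ be the event that all $t$ roots are $F$. Then $\Pr(E\mid\overline S)=u_j^t\to q_*^{\,t}$. If $t=k$, we can add the disjunction of the roots as a further clause. The result is still a $(k,L)$-formula, and $E$ is one of its bad-events. All these formulas are satisfied by setting every variable to $T$. The last assertion follows from (\ref{dich}).
\end{proof}

The constructions of \cite{gst,harris1} bias each variable according to its numbers of positive and negative occurrences. No rule of this kind can raise our threshold.

\begin{proposition}
Suppose that $\Pr(X_i=T)\in(0,1)$ is a fixed function of the numbers of positive and negative occurrences of $X_i$. If $L>\Fc(k)$, then the probabilities (\ref{cond}) can still be arbitrarily close to $1$ on $(k,L)$-formulas.
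\end{proposition}

\begin{proof}
Start with the formula above for $t=k$. Add clauses, each containing one old literal and $k-1$ fresh variables, until both literals of every old variable occur exactly $L$ times. Do not add these clauses to $S$. The old variables now share one distribution. After reversing all signs if necessary, and relabeling the two values accordingly, each is $F$ with probability $p\ge1/2$. The recurrence becomes
$$
u_0=p,\qquad u_{j+1}=\frac{p}{p+(1-p)(1-u_j^{k-1})^L}\ge g(u_j).
$$
Since $q_*=1$, we again have $u_j\to1$.
\end{proof}

\section{Computing the threshold}\label{comp-sec}

The following table compares the three bounds for small $k$. The values of $\Fs$ and $\Fm$ are from \cite{harris2}, and those of $\Fc$ come from maximizing $\lambda$ numerically.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||c|c|c|}
\hline
$k$ & $\Fs$ & $\Fm$ & $\Fc$\\
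\hline
9 & 21 & 22 & 25\\
10 & 38 & 39 & 44\\
11 & 69 & 71 & 79\\
12 & 126 & 131 & 143\\
13 & 233 & 241 & 262\\
14 & 432 & 446 & 483\\
15 & 806 & 831 & 894\\
16 & 1510 & 1555 & 1665\\
\hline
\end{tabular}
\end{center}

For the asymptotics, define
$$
L_0=\max_{s>0}\frac{2^ks}{(1+s)^{k-1}}=2^k\frac{(k-2)^{k-2}}{(k-1)^{k-1}}=\frac{2^k}{ek}\Bigl(1+\frac3{2k}+O(k^{-2})\Bigr).
$$
The maximum is attained at $s=1/(k-2)$.

\begin{proposition}\label{asym-prop}
We have $\Fc(k)=L_0+O(2^k/k^3)$. Furthermore, $q_*^k=O(2^{-k})$ uniformly for $L\le\Fc(k)$.
\end{proposition}

\begin{proof}
We may assume $k$ is large. Write $q=(1+s)/2$ and $c=q^{k-1}$, so that
$$
\lambda(q)=\frac{2\operatorname{artanh}s}{-\ln(1-c)}.
$$
For the lower bound, take $s=1/(k-2)$. The inequalities $\operatorname{artanh}s\ge s$ and $-\ln(1-c)\le c/(1-c)$ give $\lambda(q)\ge L_0-2s\ge L_0-1$.

For the upper bound, we first rule out $q\ge3/4$. If $q>1-k^{-2}$, then $1-c\le k(1-q)\le\sqrt{1-q}$, and so $\lambda(q)\le2$. If $3/4\le q\le1-k^{-2}$, then $\lambda(q)\le2(4/3)^{k-1}\ln k$. Both bounds are less than $L_0-1$, so a maximizer $\hat q$ of $\lambda$ has $s\le1/2$. In this range $\operatorname{artanh}s\le s+s^3$, and hence
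$$
\lambda(\hat q)\le\frac{2^k(s+s^3)}{(1+s)^{k-1}}\le L_0+2^k\Big/\binom{k-1}3.
$$
This proves the first claim.

Using $(1+s)^{k-1}\ge\binom{k-1}2s^2$ in the middle expression gives $L_0-1\le2^{k+1}/\bigl(\binom{k-1}2s\bigr)$. So $s=O(1/k)$ at the maximizer. If $L\le\Fc(k)$, then $g(\hat q)\le\hat q$, and therefore $q_*\le\hat q=1/2+O(1/k)$. This proves the second claim.
\end{proof}

Thus $\Fc-\Fm\sim\frac{2^k}{ek^2}$, whereas $\Fm-\Fs\sim\frac{2^k}{2ek^2}$.

\section{The Moser--Tardos algorithm near the threshold}\label{mt-sec}

The proof of Theorem~\ref{crit-thm} does not give an algorithm. We now show that the Moser--Tardos algorithm covers all but an $O(1/k)$ fraction of the range between $\Fm$ and $\Fc$. We use the table of random values from \cite{mt}, and the idea from \cite{harris1} of charging each demand to at most one earlier bad-event that disagrees with it. In place of witness trees, we insert demands into the table one at a time. The gain comes from noticing that different insertions can produce the same table.

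\begin{theorem}\label{mt-thm}
Let $q\in(1/2,1)$, and put $z=q^k$ and $W=Lz/(1-z)$. Suppose that
\begin{equation}\label{mt-cond}
2q\ge1+\tfrac12Lq^{k-1}(1+3W^2)+zW.
\end{equation}
Then, on any $(k,L)$-formula with unbiased variables, the Moser--Tardos algorithm resamples each bad-event at most $z/(1-z)$ times in expectation. This holds for every rule for selecting a true bad-event, even one that knows the future random values.
\end{theorem}

We need some definitions. A \emph{table} has, for each variable, an infinite row of independent unbiased values. The algorithm reads the successive values of each variable from its row.

A \emph{word} is a finite sequence of pieces, each of which is either a bad-event or a single \emph{marked} demand. Its \emph{size} is its total number of demands. Its \emph{head} is the part before the first marked demand, or the whole word if there is none. A word \emph{fits} a table if, for each variable, the successive demands on that variable agree with an initial segment of its row.

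To \emph{mark} a bad-event $A$ in a word is to replace it by its $k$ demands, marked and listed in a fixed order. We also write $A$ for this sequence of demands. Marking changes neither the size of the word nor the tables it fits.

For a sequence of demands $\tau$, let $\cF_N(\tau)$ be the set of tables fitted by some word of size at most $N$ whose marked demands, in order, are $\tau$.

\begin{proposition}\label{table-prop}
If (\ref{mt-cond}) holds, then $\Pr(\cF_N(\tau))\le q^{|\tau|}$ for all $N$ and $\tau$.
\end{proposition}

\begin{proof}
We use induction on $N$. The claim is trivial if $N\le0$ or if the sequence is empty. So consider a sequence $a\tau$, where $a$ is a demand on a variable $X$, and put $b=\bar a$. We identify $a,b$ with the values they demand. All entries mentioned below are in the row of $X$. Let $I_i^a(R)$ be the table obtained from $R$ by inserting $a$ after the first $i$ entries, and define $I_i^b$ likewise. Each of these maps halves the probability of a set of tables.

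Let $\cF=\cF_{N-1}(\tau)$ and $Q=q^{|\tau|}$. For $R\in\cF$, choose a word witnessing this whose head has as many demands on $X$ as possible, breaking ties in a fixed order. Let $d(R)$ be the number of these demands. For $1\le i\le d(R)$, the bad-event making the $i$th of them is the \emph{$i$th owner} of $R$. All sets of tables considered below depend on only finitely many values.

Deleting the first marked demand from a witnessing word shows that each table in $\cF_N(a\tau)$ has the form $I_i^a(R)$, with $R\in\cF$ and $i\le d(R)$. Take the representation with least $i$, and let $D_i$ be the set of tables $R$ arising with index $i$. By the induction hypothesis $\Pr(D_0)\le Q$, so
\begin{equation}\label{sumD}
2\Pr(\cF_N(a\tau))\le Q+\sum_{i\ge1}\Pr(D_i).
\end{equation}
For $R\in D_i$ with $i\ge1$, the minimality of $i$ has two consequences.
\begin{enumerate}
\item[(i)] The $i$th entry of $R$ is $b$. Otherwise $I_i^a(R)=I_{i-1}^a(R)$.
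\item[(ii)] If $i=2$ and $R$ begins with $a,b$, then the table $R^*$ obtained by interchanging these two entries is not in $\cF$. This is because $I_2^a(R)=I_0^a(R^*)$.
\end{enumerate}

By (i), the $i$th owner of $R$ is the $j$th copy in the head of some bad-event $A$ containing $b$. For fixed $A$ and $j$, the table $R$ determines $i$. Marking the first $j$ copies of $A$ shows that $R\in\cF_{N-1}(A^j\tau)$. So the terms with $j\ge2$ contribute at most
$$
L\sum_{j\ge2}z^jQ=zWQ
$$
to the sum in (\ref{sumD}).

Now fix $A$ and consider $j=1$. Let $\tau'=(A-b)\tau$, $\cF'=\cF_{N-2}(\tau')$ and $Q'=q^{k-1}Q$. Define $d'$ and owners for tables in $\cF'$ in the same way as for $\cF$. Delete the $i$th entry of $R$ to get a table $U$. By deleting $b$ from the $i$th owner and marking its other demands, we see that $U\in\cF'$ and $d'(U)\ge i-1$. Let $\ell$ be the position of the last $a$ among the first $i-1$ entries of $U$, with $\ell=0$ if there is none. Then $R=I_\ell^b(U)$. We bound the probability of the tables $R$ in three cases.

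\emph{Case 1: $\ell=0$, or $\ell=1$ and $i=2$.} In the first situation, $I_0^b(U)=R\in\cF$. In the second, $I_0^b(U)=R^*\notin\cF$ by (ii). So the two situations involve disjoint sets of tables $U$. Together they contribute at most $\Pr(\cF')/2\le Q'/2$.

\emph{Case 2: $\ell=1$ and $i\ge3$.} Here $U$ begins with $a,b$ and $d'(U)\ge2$. Marking its first two owners shows that $U\in\cF_{N-2}(CC'\tau')$ for some bad-events $C\ni a$ and $C'\ni b$. This case contributes at most $L^2z^2Q'/2\le W^2Q'/2$.

\emph{Case 3: $\ell\ge2$.} Let $C$ be the first owner of $U$, for which there are at most $2L$ choices. The $\ell$th owner of $U$ is the $j'$th copy, after the first owner, of some bad-event $C'\ni a$. For fixed $C,C',j'$, the table $U$ determines $\ell$, and $U\in\cF_{N-2}(C(C')^{j'}\tau')$. This case contributes at most
$$
2Lz\cdot L\sum_{j'\ge1}z^{j'}\cdot Q'/2\le2W^2Q'/2.
$$

There are at most $L$ choices for $A$. So (\ref{sumD}) and (\ref{mt-cond}) give
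\[
2\Pr(\cF_N(a\tau))\le Q\Bigl(1+zW+\tfrac12Lq^{k-1}(1+3W^2)\Bigr)\le2qQ.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mt-thm}]
Under any selection rule, the list of bad-events resampled up to a given time is a word that fits the table. If $B$ is resampled at least $j$ times, then marking $j$ copies of $B$ shows that the table lies in the increasing union $\bigcup_N\cF_N(B^j)$. By Proposition~\ref{table-prop}, this has probability at most $z^j$. Now sum over $j\ge1$.
\end{proof}

For example, when $k=10$, condition (\ref{mt-cond}) holds with $L=42$ and $q=0.555$, while $\Fm(10)=39$.

\begin{corollary}
There is an absolute constant $K$ such that the following holds for all large $k$. If $L\le\Fc(k)-K2^k/k^3$, then the Moser--Tardos algorithm with unbiased variables solves any $(k,L)$-formula with $n$ clauses using $O(n2^{-k})$ resamplings in expectation.
\end{corollary}

\begin{proof}
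Take $s=1/(k-2)$ and $q=(1+s)/2$. Then $z=O(2^{-k})$ and $\frac12Lq^{k-1}=sL/L_0$. For $L\le L_0$ we also have $W=O(s)$. After subtracting $1$ and dividing by $s$, condition (\ref{mt-cond}) reads
$$
1\ge\frac L{L_0}\bigl(1+O(k^{-2})\bigr)+O(2^{-k}).
$$
By Proposition~\ref{asym-prop}, this holds in the stated range if $K$ is large enough.
\end{proof}

We do not know whether the algorithm is efficient all the way up to $L=\Fc(k)$.

\end{document}
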